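# Ill-Conditioned Inclusions without Adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an inclusion given by a closed convex process between Banach spaces, Lewis showed that the distance to inconsistency can be computed from the unperturbed process alone. We give a short, self-contained proof, consisting of one geometric series and one separation of convex sets. It uses no adjoint process, no open mapping theorem and no Eckart–Young theorem, and only the domain space needs to be complete.

**Mathematics Subject Classifications (2020):** Primary: 90C31; Secondary: 15A12, 46A22, 49J53.

**Key words:** convex process, distance to inconsistency, rank-one perturbation, separation, conic linear system.

## 1. Introduction

How large a change in its data can a solvable system survive? For an invertible matrix $F$, the Eckart–Young theorem says that the nearest singular matrix lies at distance $\|F^{-1}\|^{-1}$. Renegar [8] found a counterpart for conic linear systems, and Lewis [5] carried it over to inclusions

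$$b\in\Phi(x),\qquad x\in X. \tag{1.1}$$

Here $X$ and $Y$ are real normed spaces, $b$ lies in $Y$, and $\Phi\colon X\to Y$ is a *convex process*: a set-valued map whose graph contains the origin and is stable under sums and nonnegative multiples. The process is *closed* when its graph is closed, and *surjective* when $\Phi(X)=Y$. Lewis's main result [5, Thm 4.5] equates four measures of the conditioning of (1.1), for a closed process between Banach spaces. Our purpose is to prove it directly. It appears as Theorem 4.3 below, where $Y$ need not be complete.

The proof in [5] combines a description of the algebraic interior of the range of $\Phi$, a formula for the closure of the set of inconsistent data, and an Eckart–Young theorem for processes quoted from [4]. The last of these carries the difficulty. The proofs of it known to us [2–4] pass through the adjoint process and its duality theory [1]. In our approach that theorem is a by-product (Corollary 4.4).

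The closest earlier argument is Lewis's finite-dimensional theorem of the alternative [6, Thm 4.1], whose proof opens with the homogeneous form of the separation we use in Section 4. That proof then takes a second duality step, producing a functional on $Y$ as a subgradient of a value function. Nonsurjectivity is finally recognized in [6] through the adjoint and the open mapping theorem. Our observation is that everything after the first separation can be omitted: the separating functional already defines a perturbation, and we can name a vector missing from the perturbed range. Checking this takes one line, works in any normed space, and yields an inconsistent inclusion at once.

The remaining ingredients are known, and we prove them as we go. The homogenization in Section 2 comes from [5], which builds on [1] and [8]. The iteration in Section 3 is the Neumann series, in the form Robinson [9] gave it for processes. The use of rank-one perturbations for conic systems is due to Peña [7]. The only theorem we quote in a proof is the Hahn–Banach separation theorem.

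## 2. Homogenization

We write $B_X$ for the closed unit ball of $X$, $L(X,Y)$ for the continuous linear maps from $X$ to $Y$, and $\vee$ for the maximum. As usual, $\inf\emptyset=+\infty$, and $0$ and $+\infty$ are reciprocals. The *distance to inconsistency* of (1.1) is

$$\rho=\inf\{\|A\|\vee\|z\| : A\in L(X,Y),\ z\in Y,\ b+z\notin(\Phi+A)(X)\}.$$

Give $X\times\mathbf R$ the norm $\|x\|+|t|$, and define the *homogenized process* $\Phi_b\colon X\times\mathbf R\to Y$ by

$$y\in\Phi_b(x,t)\iff t\geqslant0\ \text{ and }\ tb+y\in\Phi(x).$$

This is a convex process, and it is closed if $\Phi$ is. Its *distance to nonsurjectivity* is

$$\sigma=\inf\{\|G\| : G\in L(X\times\mathbf R,Y),\ \Phi_b+G\text{ not surjective}\}.$$

For any convex process $\Psi\colon U\to Y$, the norm of the inverse is defined by

$$\|\Psi^{-1}\|=\inf\{\kappa>0 : B_Y\subset\kappa\Psi(B_U)\}.$$

Finally, each vector $y$ in $Y$ determines a system in the unknowns $x$ and $t$,

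$$tb+y\in\Phi(x),\qquad \|x\|+t\leqslant1,\qquad t\geqslant0, \tag*{$P(y)$}$$

and we put

$$\delta=\inf\{\|y\| : P(y)\text{ is inconsistent}\}.$$

Two relations among these quantities follow from the definitions.

**PROPOSITION 2.1 (Rescaling).** *For any convex process $\Phi$ between normed spaces, $\|\Phi_b^{-1}\|^{-1}=\delta$ and $\sigma\leqslant\rho$.*

*Proof.* System $P(y)$ is consistent exactly when $y\in\Phi_b(B_{X\times\mathbf R})$. Hence the containment

$$rB_Y\subset\Phi_b(B_{X\times\mathbf R}) \tag{2.2}$$

holds for $0<r<\delta$ and fails for $r>\delta$. This gives the equality.

Next suppose $b+z\notin(\Phi+A)(X)$. The map $G(x,t)=Ax-tz$ has norm at most $\|A\|\vee\|z\|$. If $b+z\in(\Phi_b+G)(x,t)$, then $t\geqslant0$ and $(1+t)(b+z)\in(\Phi+A)(x)$, and dividing by $1+t$ gives a contradiction. So $\Phi_b+G$ is not surjective, which proves the inequality. □

It remains to show $\delta\leqslant\sigma$ and $\rho\leqslant\delta$.

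## 3. Small Perturbations

The first inequality comes from repeatedly correcting the error that a perturbation introduces. This is our only use of completeness or closedness.

**PROPOSITION 3.1 (Geometric series).** *Let $\Psi$ be a closed convex process from a Banach space $U$ to a normed space $Y$. If $rB_Y\subset\Psi(B_U)$, and $G\in L(U,Y)$ satisfies $\|G\|<r$, then $\Psi+G$ is surjective.*

*Proof.* Fix $y_0$ in $Y$. By hypothesis and positive homogeneity, we can choose successively, for $k=0,1,2,\dots$, vectors $u_k$ and $y_{k+1}$ with

$$y_k\in\Psi(u_k),\qquad \|u_k\|\leqslant\|y_k\|/r,\qquad y_{k+1}=-Gu_k.$$

Then $\|y_k\|\leqslant(\|G\|/r)^k\|y_0\|$, so $\sum u_k$ converges to some $u$ in $U$. Adding the inclusions gives

$$y_0-G(u_0+\dots+u_{n-1})\in\Psi(u_0+\dots+u_n).$$

Since the graph is closed, $y_0-Gu\in\Psi(u)$, that is, $y_0\in(\Psi+G)(u)$. □

## 4. From Separation to Inconsistency

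For the second inequality we must turn an inconsistent system $P(y)$ into an inconsistent perturbation of (1.1). We look only at the line through $b$ in the direction $y$.

The separation theorem we need is the following [10, Thm 3.4(a)]. If $C$ and $D$ are disjoint nonempty convex sets in a real normed space, and $C$ is open, then there are a continuous linear functional $\ell$ and a real $\alpha$ with $\ell>\alpha$ on $C$ and $\ell\leqslant\alpha$ on $D$.

**PROPOSITION 4.1 (Rank-one perturbation).** *Let $\Phi$ be any convex process between normed spaces, and suppose $P(y)$ is inconsistent. Then there is a map $A\in L(X,Y)$ of rank at most one, with $\|A\|\leqslant\|y\|$, such that*

$$b+(1+\varepsilon)y\notin(\Phi+A)(X)\quad\text{for all }\varepsilon>0.$$

*Proof.* In $X\times\mathbf R$ consider the convex sets

$$C=\{(x,s):\|x\|<s\},\qquad D=\{(x,s): b+(1+s)y\in\Phi(x)\}.$$

They are disjoint, since a common point $(x,s)$ would give the solution $(1+s)^{-1}(x,1)$ of $P(y)$. We claim there is a linear functional $f$ on $X$ with

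$$\|f\|\leqslant1\qquad\text{and}\qquad s\leqslant f(x)\ \text{ for all }(x,s)\in D. \tag{4.2}$$

If $D$ is empty, take $f=0$. Otherwise choose $\ell$ and $\alpha$ as above. Since $C$ is invariant under positive scaling, $\alpha\leqslant0$ and $\ell\geqslant0$ on $C$. Since $\ell\neq0$ and $C$ is open, $\ell(0,1)>0$, so after scaling we may write $\ell(x,s)=s-f(x)$. The inequalities $\ell\geqslant0$ on $C$ and $\ell\leqslant0$ on $D$ are now the two parts of (4.2).

Put $Ax=-f(x)y$. The inclusion $b+(1+\varepsilon)y\in\Phi(x)+Ax$ says precisely that $(x,f(x)+\varepsilon)\in D$, and (4.2) rules this out. □

The main theorem now follows.

**THEOREM 4.3 (Distance to inconsistency).** *Let $\Phi$ be a closed convex process from a Banach space $X$ to a normed space $Y$, and let $b\in Y$. Then these elements of $[0,+\infty]$ coincide:*

(i) *the distance $\rho$ to inconsistency of $b\in\Phi(x)$;*

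(ii) *the distance $\sigma$ to nonsurjectivity of $\Phi_b$;*

(iii) $\|\Phi_b^{-1}\|^{-1}$*;*

(iv) *the infimum $\delta$ of $\|y\|$ over the inconsistent systems $P(y)$.*

*Proof.* If $\|G\|<\delta$, choose $r$ strictly between the two. Then (2.2) holds, so $\Phi_b+G$ is surjective by Proposition 3.1. Hence $\delta\leqslant\sigma$. If $P(y)$ is inconsistent, Proposition 4.1 gives $\rho\leqslant(1+\varepsilon)\|y\|$ for all $\varepsilon>0$. Hence $\rho\leqslant\delta$. Together with Proposition 2.1, this shows

$$\delta\leqslant\sigma\leqslant\rho\leqslant\delta=\|\Phi_b^{-1}\|^{-1}.\qquad\square$$

The perturbations constructed above are $Ax=-f(x)y$ and $G(x,t)=-(f(x)+(1+\varepsilon)t)y$. Thus (i) and (ii) are unchanged if we allow only maps of rank at most one.

The case $b=0$ gives the theorem [4, Thm 2.8] on which the original proof rests.

**COROLLARY 4.4 (Eckart–Young for processes).** *For a closed convex process $\Phi$ from a Banach space $X$ to a normed space $Y$,*

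$$\inf\{\|A\| : A\in L(X,Y),\ \Phi+A\text{ not surjective}\}=\|\Phi^{-1}\|^{-1}.$$

*Proof.* Take $b=0$. Then $\Phi_b(B_{X\times\mathbf R})=\Phi(B_X)$, so the right-hand side is $\delta$. The left-hand side is at least $\delta$ by (2.2) and Proposition 3.1 with $\Psi=\Phi$, and at most $\delta$ by Proposition 4.1. □

Two examples indicate the scope of the theorem.

**EXAMPLE 4.5 (Conic linear systems).** Let $X$ be a Banach space and $Y$ a normed space, let $M\in L(X,Y)$, and let $C_X\subset X$ and $C_Y\subset Y$ be closed convex cones. The set $\{(x,y):x\in C_X,\ y-Mx\in C_Y\}$ is the graph of a closed convex process $\Phi$, and passing to $\Phi+A$ replaces $M$ by $M+A$. So the distance to inconsistency of

$$b-Mx\in C_Y,\qquad x\in C_X$$

is the infimum of $\|y\|$ over those $y$ for which

$$tb+y-Mx\in C_Y,\qquad x\in C_X,\qquad t\geqslant0,\qquad\|x\|+t\leqslant1$$

has no solution. This is Renegar's formula [8, Thm 1.3]. As in [5], reflexivity plays no part.

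**EXAMPLE 4.6 (Incomplete domain).** Completeness of $X$ cannot be dropped from Theorem 4.3. Let $X=Y$ be the finitely supported real sequences with the $\ell_1$ norm, let $\Phi$ be the identity, and let $b=0$, so that $\delta=1$. If $S$ is the right shift, $e_1$ the first unit vector, and $\varepsilon>0$, then the equation $x-\varepsilon Sx=\varepsilon e_1$ forces $x_k=\varepsilon^k$ for every $k$. It therefore has no solution in $X$, and so $\rho=0$.
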